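\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\td}{\widetilde d}
\newcommand{\hth}{\widehat\theta}
\newcommand{\FIR}{\mathrm{FIR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\Tr}{Trace}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{Sharp Fisher Information Ratio Bounds for Active Learning\\ in Multinomial Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
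Chen and Biros bounded the excess risk of multinomial logistic regression above and below by constant multiples of $\FIR/n$, where $\FIR$ is the Fisher Information Ratio and $n$ is the number of labels. We construct an estimator whose excess risk is $(1\pm\epsilon)\FIR/(2n)$. For sub-Gaussian data and $\td$ parameters, it needs about $(\td\log n+\FIR)/\epsilon$ samples, plus a dimension-free term. On the same class of problems, maximum likelihood can need order $\td^2$ samples to come within any constant factor. The estimator solves the score equation with random complex weights, which cancel the bias to all orders. We also show that $b$ distinct points can be selected with $\FIR$ within a factor $b/(b-\td+1)$ of the convex relaxation, and that this factor is best possible. Together these results give an active learning guarantee with the sharp leading constant.
\end{abstract}

\section{Introduction}

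A pool-based active learner sees many unlabeled points and may ask for the labels of $b$ of them. It is trained on the distribution $q$ of the points it chose and evaluated on the distribution $p$ of the pool. Let $H_q$ and $H_p$ be the Fisher information matrices of these distributions under a multinomial logistic model with $\td$ parameters, and let $\FIR=\Tr(H_q^{-1}H_p)$. In fixed dimension, classical asymptotics predicts an excess risk of $\FIR/(2n)$ from $n$ labels. Our first result (Theorem~\ref{thm:main}) attains this value when $n$ is nearly linear in $\td$. Our second (Theorem~\ref{thm:active}) is the corresponding guarantee for actively selected points.

Our starting point is the work of Chen and Biros \cite{firal}. Their Theorem~3 places the excess risk of the empirical risk minimizer (ERM) between two multiples of $\FIR/n$ for sub-Gaussian $p$ and $q$. The multiples in their proof tend to $1/36$ and $12$. The detailed statement \cite[Appendix C.1]{firal} requires $n\gtrsim\sigma\rho\nu\td$, where $\sigma$ and $\nu$ measure the mismatch between $p$ and $q$ in both directions. Chaudhuri et al.\ \cite{chaudhuri} had obtained two-sided bounds under almost sure bounds on the derivatives of the loss. Ge et al.\ \cite{ge} treat general parametric models up to a logarithmic factor. For $p=q$, see \cite{ob,clm}.

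The obstacle when $p\ne q$ is bias. Maximum likelihood can lose the rate $n^{-1/2}$ in a single direction unless $n\gtrsim\td^2$ \cite{portnoy,lin}. Lin et al.\ \cite{lin} showed that the jackknife lowers this to about $\td^{3/2}$ for a class of estimating equations that includes logistic regression. Higher-order corrections reach nearly linear sample sizes for smooth functionals in other settings \cite{kolt,ck}, such as precision matrices and linear regression. For binary logistic regression with a fixed design, the directional bounds of Jun et al.\ \cite{jun} require leverages $O(1/d)$. Mason et al.\ \cite{mason} attribute this condition to bias and conjecture that a correction can weaken it. Given a pilot estimate whose logits have a small constant error, we need only leverages $O(1/\log n)$.

On the algorithmic side, FIRAL \cite[Theorem 10]{firal} extends the regret minimization method of Allen-Zhu et al.\ \cite{az} to information matrices of higher rank. It approximates the best $\FIR$ within $1+\epsilon$ when $b\ge(32\td+16\td^{1/2})/\epsilon^2$, and its selection rule may repeat a point. For rank-one matrices with repetition allowed, the ratio $b/(b-\td+1)$ is known \cite{nst,lwz}. For rank-one matrices without repetition, Lau and Zhou \cite{lz} obtain $1+\epsilon$ with $b=O(\td/\epsilon)$. Lau, Wang and Zhou \cite{lwz} leave open whether their proof of the exact ratio extends to that setting. We obtain the exact ratio, without repetition and in any rank, by a different argument.

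Our methods draw on several earlier ideas. Randomly weighted estimating equations are used in the bootstrap \cite{cb}, and Stefanski \cite{stef} added imaginary Gaussian noise to debias functions of a normal mean. Our weights satisfy $\E w=1$ and $\E w^k=0$ for all $k\ge2$, so the observations need be neither Gaussian nor identically distributed. The analysis combines Lindeberg's replacement method with Efron--Stein inequalities. The selection algorithm runs the greedy removal of Avron and Boutsidis \cite{ab} on successively coarser grids.

\paragraph{Our Contributions.}
(1) In \S\ref{sec:risk} we prove that the excess risk of our estimator is $(1\pm\epsilon)\FIR/(2n)$. The sample size does not involve $\nu$, and $\sigma\td$ is replaced by $\FIR\le\sigma\td$. We also show that the ERM admits no such bound.
(2) In \S\ref{sec:active} we determine the integrality gap of the selection problem, which lowers the budget from $32\td/\epsilon^2$ to $(\td-1)(1+1/\epsilon)$.
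(3) We combine the two through a fixed-design bound, which applies directly to points chosen by an algorithm.

\section{Problem Formulation}

Let $x\in\R^d$, $y\in[c]$ and $\td=d(c-1)$. Put $\phi_k(x)=e_k\otimes x\in\R^{\td}$ for $k<c$, and $\phi_c(x)=0$. The model and the loss are
\[
p(k|x,\theta)=\frac{\exp(\phi_k(x)^\top\theta)}{\sum_l\exp(\phi_l(x)^\top\theta)},\qquad \ell_{(x,y)}(\theta)=-\log p(y|x,\theta).
\]
Given the points, labels are drawn independently from $p(\cdot|x,\theta_*)$. The Hessian $H(x,\theta)=\nabla^2\ell_{(x,y)}(\theta)$ is the covariance of $\phi_y(x)$ under $p(\cdot|x,\theta)$. For a point distribution $p$, define
\[
V_p=\E_p\,xx^\top,\qquad H_p(\theta)=\E_pH(x,\theta),\qquad H_p=H_p(\theta_*).
\]
The excess risk is $R_p(\theta)=\E_{x\sim p}\E_y[\ell_{(x,y)}(\theta)-\ell_{(x,y)}(\theta_*)]$.

\paragraph{Notation.}
We write $A\cdot B=\Tr(A^\top B)$, so $\FIR=H_q^{-1}\cdot H_p$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|u\|_A^2=u^*Au$. The transpose $\top$ never conjugates. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. For a finite family $X$ of points,
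\[
F_X=\sum_{x\in X}H(x,\theta_*),\qquad \|\Delta\|_X=\max_{x\in X,\,k\in[c]}|\phi_k(x)^\top\Delta|.
\]
Thus $\|\Delta\|_X$ is the largest change in a logit. The constant $C$ may change between occurrences, and is absolute unless stated otherwise.

\paragraph{Active learning.}
We have a pool $U=\{x_1,\dots,x_m\}$ and an estimate $\theta_0$ computed from a separate labeled set with points $X_0$, where $|X_0|=n_0$. We choose $b\le m$ distinct members of $U$ and observe one label for each. As in \cite{firal}, there are two questions.
\begin{itemize}
\item[] \emph{Problem 1.} For given training points, how many labels are needed to attain $\FIR/(2n)$?
\item[] \emph{Problem 2.} How close to the best choice of points can an efficient algorithm come?
\end{itemize}

\section{Excess Risk Bounds}\label{sec:risk}

\begin{assumption}\label{ass}
For $\pi\in\{p,q\}$ and $x\sim\pi$, we have $V_\pi\succ0$, $\|V_\pi^{-1/2}x\|_{\psi_2}\le K$ and $I_{c-1}\otimes V_\pi\preceq\rho H_\pi$.
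\end{assumption}

Finite $K$ and $\rho$ exist whenever $p$ and $q$ satisfy Assumption~1 of \cite{firal}. We use $\rho$ for both distributions, while \cite{firal} defines it for $p$. Neither constant compares $p$ with $q$.

Let $w=2e^{\mathrm i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then $\E w=1$ and $\E w^k=0$ for $k\ge2$. Hence every function $f$ that is holomorphic for $|w|<2$ and continuous for $|w|\le2$ satisfies
\begin{equation}\label{eq:w}
\E f(w)=f(0)+f'(0).
\end{equation}
An observation with weight $w$ therefore acts on an estimator, on average, only through its first-order effect. That effect is linear in the label noise. Below, $r>0$ is a small absolute constant, fixed in Appendix~\ref{app:model}.

\begin{algo}[Complex-weighted estimation]\label{alg:est}
The input is a set of $n$ labeled points $(x_i,y_i)$, a pilot $\theta_0$ and an integer $T\ge1$. Write $X=\{x_i\}$ and $F_0=\sum_iH(x_i,\theta_0)$. Let $\Pi$ be the projection, in the norm $\|\cdot\|_{F_0}$, onto the convex set $\mathcal K=\{\theta\in\C^{\td}:\|\theta-\theta_0\|_X\le3r\}$.
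\begin{enumerate}
\item Draw independent copies $w_1,\dots,w_n$ of $w$.
\item Starting from $\theta_0$, take $\lceil10\log n\rceil$ steps of
$\theta\gets\Pi\big(\theta-F_0^{-1}\sum_iw_i\nabla\ell_{(x_i,y_i)}(\theta)\big)$.
\item Do this $T$ times with fresh weights. Return the average $\hth$ of the real parts of the results.
\end{enumerate}
\end{algo}

The gradients extend holomorphically to $\mathcal K$, because the softmax denominators have positive real part there. We can now state our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there is $C=C(K,\rho)$ with the following property. Let $\epsilon,\delta\in(0,1)$ and $L=\log(en/\delta)$. Draw $n$ independent labeled points from $q$, where
\begin{equation}\label{eq:n}
n\ge C\max\Big\{\frac{(\td+L)L}{\epsilon},\ \frac{\FIR}{\epsilon},\ \frac{\log(e/\delta)}{\epsilon^2}\Big\}.
\end{equation}
Let $\theta_0$ be the ERM on the first $\lceil\epsilon n/16\rceil$ samples. Apply Algorithm~\ref{alg:est} to the others, with $T\ge C/\epsilon$. With probability at least $1-\delta$ over the pilot sample and the remaining points,
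\[
(1-\epsilon)\,\frac{H_q^{-1}\cdot H_p}{2n}\ \le\ \E R_p(\hth)\ \le\ (1+\epsilon)\,\frac{H_q^{-1}\cdot H_p}{2n}.
\]
The expectation is over the remaining labels and the weights.
\end{theorem}

For comparison, the detailed version of \cite[Theorem 3]{firal} requires $n\gtrsim\max\{\td\log(ed/\delta),\sigma\rho\nu\td\}$, where $H_p\preceq\sigma H_q$ and $V_q\preceq\nu V_p$. We always have $\FIR\le\sigma\td$, and $\nu$ does not appear in \eqref{eq:n}. The next example shows that a change of estimator is necessary for this improvement. It is an instance of the bias phenomenon studied in \cite{portnoy,lin}.

\begin{proposition}\label{prop:erm}
Let $c=2$ and $\theta_*=e_1$, and let $\varepsilon$ be uniform on $\{\pm1\}^{d-1}$. Let $q$ be the law of $(1,\varepsilon)$ and $p$ the law of $(1,\varepsilon/\sqrt d)$. Then $K$ and $\rho$ are absolute constants, $\sigma=1$ and $\FIR<2$. If $d\to\infty$ and $d^{5/3}\le n=o(d^2)$, the ERM $\theta_n$ satisfies $R_p(\theta_n)\ge d^2/(Cn^2)$ with probability tending to one. In particular, $nR_p(\theta_n)/\FIR\to\infty$ in probability.
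\end{proposition}

Here $\nu=d$, so the detailed bound of \cite{firal} starts at $n\asymp d^2$. Theorem~\ref{thm:main} starts at $n\asymp d\log d$ for fixed $\epsilon$ and $\delta$.

\paragraph{Fixed design.}
Theorem~\ref{thm:main} follows from a result that makes no distributional assumption on the training points.

\begin{theorem}\label{thm:fixed}
There are absolute constants $c_0,C>0$ with the following property. Fix a family $X$ of $n\ge2$ points with $F=F_X\succ0$, and fix $\theta_0$ with $\|\theta_0-\theta_*\|_X\le r$. Define
\[
\xi=\max_{x\in X,\,k}\|\phi_k(x)\|_{F^{-1}},\qquad \tau=\xi^2\log n+\frac1T,\qquad g=-\sum_i\nabla\ell_{(x_i,y_i)}(\theta_*).
\]
If $\xi^2\log n\le c_0$, the output of Algorithm~\ref{alg:est} satisfies:
\begin{enumerate}
\item[(a)] $\|\E\hth-\theta_*\|_F\le n^{-8}$;
\item[(b)] $\|u^\top(\hth-\theta_*-F^{-1}g)\|_{L^4}\le C\sqrt\tau\,\|u\|_{F^{-1}}$ for all $u\in\R^{\td}$;
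\item[(c)] $(1-Cn^{-4})F^{-1}\preceq\E(\hth-\theta_*)(\hth-\theta_*)^\top\preceq(1+C\tau)F^{-1}$;
\item[(d)] for every $p$ with finite fourth moments, writing $\lambda(x)=\sum_k\|\phi_k(x)\|_{F^{-1}}^2$,
\[
\big|\E R_p(\hth)-\tfrac12F^{-1}\cdot H_p\big|\le C\tau\,F^{-1}\cdot H_p+C\,\E_p\lambda(x)^2.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (c) say that $\hth$ is nearly unbiased and nearly meets the Cram\'er--Rao bound in every direction. Theorem~\ref{thm:fixed} is proved in Appendix~\ref{app:fixed}. Theorem~\ref{thm:main} and Proposition~\ref{prop:erm} are proved in Appendix~\ref{app:random}.

\section{Active Learning via Optimal Rounding}\label{sec:active}

Now let $p$ be uniform on $U$, assume $H_p\succ0$, and put $n=n_0+b$. We use the benchmark of \cite{firal}. That is, $\OPT$ is the least value of $H_q^{-1}\cdot H_p$ when $q$ is uniform on $X_0$ together with $b$ members of $U$. Let $\rho$ and $\nu_0$ satisfy $I_{c-1}\otimes V_p\preceq\rho H_p$ and $F_{X_0}\preceq\nu_0H_p$. Put
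\[
\Lambda=\max_{x\in U}\sum_k\|\phi_k(x)\|^2_{H_p^{-1}},\qquad \alpha=\|\theta_0-\theta_*\|_U.
\]

\begin{theorem}\label{thm:active}
Let $\epsilon\in(0,1)$, $\alpha\le r$ and $b\ge C(\nu_0+\Lambda\log(eb))/\epsilon$. Algorithm~\ref{alg:select} returns a set $X$ of $b$ distinct members of $U$ such that
\[
F_X^{-1}\cdot H_p\le(1+\epsilon/2)\,e^{8\alpha}\,\frac{\OPT}{n},\qquad \sigma:=b\,\lambda_{\max}(F_X^{-1}H_p)\le\frac{160}{\epsilon}.
\]
If also $b\ge C\sigma\Lambda(\rho+\log b)/\epsilon$, then Algorithm~\ref{alg:est}, applied to $X$ with $T\ge C/\epsilon$, gives
\[
\E R_p(\hth)\le(1+\epsilon)\,e^{8\alpha}\,\frac{\OPT}{2n}.
\]
The expectation is over the new labels and the weights.
\end{theorem}

The factor multiplying $\OPT/(2n)$ tends to one as $\epsilon,\alpha\to0$. In \cite[Theorem 4]{firal} a constant-factor loss remains in this limit. The second budget condition holds for every output once $b\ge C\Lambda(\rho+\log b)/\epsilon^2$. The term $\nu_0$ is the cost of using the initial labels only through $\theta_0$, which we do because the selection depends on them.

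To interpret the parameters, suppose that $U$ and $X_0$ are independent samples from one distribution satisfying Assumption~\ref{ass}, and that $\theta_0$ is the ERM. Let $L=\log(em/\delta)$ and $m\ge n_0\gtrsim(\td+L)L$. Then Lemma~\ref{lem:random} and tool (P3) of Appendix~\ref{app:tools} give, with probability $1-\delta$,
\[
\rho\lesssim1,\qquad\Lambda\lesssim\td+cL,\qquad\nu_0\lesssim n_0,\qquad\alpha^2\lesssim(\td+L)L/n_0.
\]
The implied constants depend only on those of Assumption~\ref{ass}.

\subsection{Optimization objective}

Let $A_0,A_1,\dots,A_m$ and $P$ be positive semidefinite $\td\times\td$ matrices of any rank. Put $f(\Sigma)=\Sigma^{-1}\cdot P$ for $\Sigma\succ0$, and $f(\Sigma)=\infty$ for singular $\Sigma$. Write $f(z)=f(A_0+\sum_iz_iA_i)$. We want to minimize $f(\mathbf 1_S)$ over sets $S\subseteq[m]$ of size $b$. The objective of FIRAL is the case
\[
A_i=H(x_i,\theta_0),\qquad A_0=\sum_{x\in X_0}H(x,\theta_0),\qquad P=H_p(\theta_0).
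\]

\subsection{Relaxed problem}

The standard convex relaxation has value
\begin{equation}\label{eq:relax}
f_\diamond=\inf\{f(z):z\in[0,1]^m,\ \|z\|_1=b\}.
\end{equation}
The function $f$ is nonincreasing in the Loewner order, and $f(tz)\le f(z)/t$ for $0<t\le1$. So we can shrink a fractional solution at a known cost. We show next that freeing $\td-1$ units of budget is enough to round it with no further loss.

\subsection{Sparsification by coarsening a grid}

\begin{theorem}\label{thm:round}
Let $\td\le b\le m$. Let $z\in[0,1]^m$ satisfy $\|z\|_1\le b-\td+1$ and $f(z)<\infty$. Then some set $S$ of $b$ distinct indices has $f(\mathbf 1_S)\le f(z)$. For $\gamma\in(0,1)$, a set of size $b$ with $f(\mathbf 1_S)\le(1+\gamma)f(z)$ can be found deterministically in $\mathrm{poly}(m,\td,1/\gamma)$ arithmetic operations.
\end{theorem}

The algorithm represents a weight $a_i/N$ by $a_i$ copies of item $i$, and then lowers $N$ by one at a time. Items of weight one keep that weight. Every other item has at most $N-1$ copies, so its weight on the next grid cannot exceed one. To stay within the budget, we delete copies using the following lemma.

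\begin{lemma}\label{lem:delete}
Let $M\ge\td+1$. Let $B_0,B_1,\dots,B_M\succeq0$ have a positive definite sum. Then some $i\in[M]$ satisfies
\[
f\Big(B_0+\frac1{M-\td}\sum_{l\in[M]\setminus\{i\}}B_l\Big)\le f\Big(B_0+\frac1{M-\td+1}\sum_{l\in[M]}B_l\Big).
\]
\end{lemma}

\subsection{Performance guarantee}

\begin{corollary}\label{cor:gap}
For $\td\le b\le m$,
\[
\min_{|S|=b}f(\mathbf 1_S)\le\frac{b}{b-\td+1}\,f_\diamond.
\]
For every $b\ge\td$ the factor is best possible, already for the $\FIR$ objective of binary logistic regression. It is at most $1+\epsilon$ when $b\ge(\td-1)(1+1/\epsilon)$.
\end{corollary}

A design with small $\FIR$ may still estimate some logits poorly. The final algorithm therefore spends a small part of the budget on a uniform sample.

\begin{algo}[Point selection]\label{alg:select}
Set $\gamma=\epsilon/20$, $b'=\lfloor(1-\gamma)b\rfloor$, $A_0=0$, $A_i=H(x_i,\theta_0)$ and $P=H_p(\theta_0)$.
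\begin{enumerate}
\item Find $z_\diamond$ feasible for \eqref{eq:relax} with $f(z_\diamond)\le(1+\gamma)f_\diamond$.
\item Round $z_\diamond(b'-\td+1)/b$ to a set $S$ of size $b'$, using Theorem~\ref{thm:round} with accuracy $\gamma$.
\item Form $S'$ by keeping each index independently with probability $\gamma b/(2m)$. Repeat until $|S'|\le\gamma b$ and $\sum_{i\in S'}A_i\succeq(\gamma b/4)P$.
\item Extend $S\cup S'$ arbitrarily to $b$ indices and return the corresponding points $X$.
\end{enumerate}
\end{algo}

Step 3 takes at most four trials on average. The proofs for this section are in Appendix~\ref{app:active}.

\section{Conclusions}

The asymptotic value $\FIR/(2n)$ can be attained with a sample size nearly linear in the number of parameters, and the selection problem has integrality gap exactly $b/(b-\td+1)$. Our fixed-design and active learning bounds assume a pilot whose logits are accurate to a small constant. We construct one for sub-Gaussian data, but we do not know whether a leverage condition alone suffices. In particular, we do not settle the warm-up question of \cite{mason}. We have not optimized the constants or evaluated the algorithms numerically.

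\appendix
\section*{Appendix}

Appendix~\ref{app:tools} states the concentration inequalities we use, and Appendix~\ref{app:model} collects estimates for the model. Appendix~\ref{app:fixed} proves the fixed-design theorem. Appendix~\ref{app:random} treats random designs, and Appendix~\ref{app:active} treats point selection.

\section{Probability tools}\label{app:tools}

\paragraph{(P1) Efron--Stein inequalities.}
Let $Z$ be a bounded real function of independent variables. Let $Z^{(i)}$ be its value after resampling the $i$th variable, and let $\E'$ average over the resampling. Put
\[
V^+=\sum_i\E'(Z-Z^{(i)})_+^2,\qquad V=\sum_i\E'(Z-Z^{(i)})^2.
\]
If $V^+\le v$ almost surely, then $\Prob(Z>\E Z+t)\le e^{-t^2/(4v)}$ \cite[Corollary 3]{blm}. In general, $\|Z-\E Z\|_{L^4}\le C\|\sqrt V\|_{L^4}$ \cite[Theorem 2]{bblm}.

\paragraph{(P2) Matrix Bernstein inequality \cite{tropp}.}
Let $Z_i$ be independent centered complex $k\times k$ matrices with $\|Z_i\|\le a$. If $\sum_i\E Z_iZ_i^*$ and $\sum_i\E Z_i^*Z_i$ have norm at most $v$, then
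\[
\Prob\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2k\exp\Big(-\frac{t^2}{2v+2at/3}\Big).
\]

\paragraph{(P3) Net bounds \cite[Chapters 2 and 4]{versh}.}
Each of the following holds with probability at least $1-2e^{-t}$.
\begin{itemize}
\item A vector in $\R^k$ with $\psi_2$-norm at most $\kappa$ has length at most $C\kappa\sqrt{k+t}$.
\item The average of $m$ independent centered such vectors has length at most $C\kappa\sqrt{(k+t)/m}$.
\item Let $Z_1,\dots,Z_m$ be i.i.d.\ symmetric $k\times k$ matrices with $\|u^\top Z_iu\|_{\psi_1}\le\kappa$ for all unit $u$, and let $m\ge k+t$. Their average is within $C\kappa\sqrt{(k+t)/m}$ of its mean in spectral norm.
\end{itemize}

\section{Properties of multinomial logistic regression}\label{app:model}

Fix $x$ and drop it from the notation. Let $h_k=p(k|x,\theta_*)$ and $s_k=\phi_k-\sum_lh_l\phi_l$. Then $\sum_kh_ks_k=0$ and $H(x,\theta_*)=\sum_kh_ks_ks_k^\top$. For real $\Delta$,
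\begin{equation}\label{eq:kl}
\ell_{(x,y)}(\theta_*+\Delta)-\ell_{(x,y)}(\theta_*)=-s_y^\top\Delta+D_x(\Delta),\qquad D_x(\Delta)=\log\sum_kh_ke^{s_k^\top\Delta}\ge0.
\end{equation}
In particular $R_p(\theta_*+\Delta)=\E_pD_x(\Delta)$. Let $M=\max_k|\phi_k^\top\Delta|$. The class probabilities at $\theta_*$ and $\theta_*+\Delta$ differ by a factor of at most $e^{2M}$. Since $\mathrm{Var}\,Z=\min_t\E(Z-t)^2$, we get
\begin{equation}\label{eq:tilt}
e^{-2M}H(x,\theta_*)\preceq H(x,\theta_*+\Delta)\preceq e^{2M}H(x,\theta_*).
\end{equation}

For complex $\Delta$, put
\[
a_k(\Delta)=\frac{e^{s_k^\top\Delta}}{\sum_lh_le^{s_l^\top\Delta}},\qquad \mu(\Delta)=\sum_kh_ka_k(\Delta)s_k.
\]
Then $-\nabla\ell_{(x,y)}(\theta_*+\Delta)=s_y-\mu(\Delta)$. The Jacobian of $\mu$ is $J=\sum_kh_ka_ks_ks_k^\top-\mu\mu^\top$. Write $|u|_x^2=\sum_kh_k|s_k^\top u|^2$.

\begin{lemma}\label{lem:soft}
There is an absolute $C_0\ge1$ with the following property. Suppose that $\Delta$ and $\Delta+v$ have $\|\cdot\|_{\{x\}}$-seminorm at most $1/20$. Then for all $u,u'\in\C^{\td}$,
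\begin{align}
|u^\top\mu(\Delta)|&\le C_0\|\Delta\|_{\{x\}}|u|_x,\label{eq:s1}\\
|u^\top(J(\Delta)-J(0))u'|&\le C_0\|\Delta\|_{\{x\}}|u|_x|u'|_x,\label{eq:s2}\\
|u^\top(\mu(\Delta+v)-\mu(\Delta)-J(\Delta)v)|&\le C_0\sum_kh_k|u^\top s_k|\big(|s_k^\top v|^2+|v|_x^2\big).\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
We have $|s_k^\top\Delta|\le2\|\Delta\|_{\{x\}}\le1/10$, so $|a_k-1|\le C\|\Delta\|_{\{x\}}$. Since $\mu=\sum_kh_k(a_k-1)s_k$, Cauchy--Schwarz gives \eqref{eq:s1}, and then \eqref{eq:s2}.

For \eqref{eq:s3}, write $a_k=a_k(\Delta)$, $v_k=s_k^\top v$ and $\bar v=\sum_lh_la_lv_l$. Then $|\bar v|\le C|v|_x$ and
\[
a_k(\Delta+v)=\frac{a_ke^{v_k}}{\sum_lh_la_le^{v_l}}.
\]
The denominator equals $1+\bar v+O(|v|_x^2)$. It is bounded away from zero, being a ratio of two numbers within $e^{1/10}-1$ of one. Hence
\[
a_k(\Delta+v)=a_k(1+v_k-\bar v)+O(|v_k|^2+|v|_x^2).
\]
Multiply by $h_ku^\top s_k$ and sum over $k$.
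\end{proof}

We fix $r=1/(100(1+2C_0))$.

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

We switch on the label noise one observation at a time. As long as the weighted score equation has a well-behaved root, \eqref{eq:w} shows that each switch preserves the mean of the root. Concentration about that mean then shows that the root is still well behaved.

\subsection{Setup}

Replace $\phi_k$ by $F^{-1/2}\phi_k$ and $\theta$ by $F^{1/2}\theta$. This preserves the logits and the algorithm, and makes $F=I$. A subscript $i$ refers to the point $x_i$, and $F_i=H(x_i,\theta_*)$. We have
\[
\|s_{ik}\|\le2\xi,\qquad\Tr F_i\le\xi^2,\qquad\sum_i|u|_i^2=\|u\|^2,\qquad n^{-1/2}\|u\|\le\|u\|_X\le\xi\|u\|.
\]
Summing the traces gives $\td\le n\xi^2$. Thus a small $c_0$ forces $\xi$ to be small, $n$ to be large and $\td\le n$. Put $\zeta=C_1\xi\sqrt{\log n}$. We choose the absolute constant $C_1$ large, and then $c_0$ small, so that in particular $\zeta\le r$.

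Through the proof of parts (a) and (b), we assume only
\begin{equation}\label{eq:slack}
\|\theta_0-\theta_*\|_X\le2r,\qquad\xi^2\log n\le2c_0.
\end{equation}
This slack is used in part (c).

A \emph{configuration} is a list $\omega=(w_i,g_i)_{i\le n}$ with $w_i\in\C$, $|w_i|\le2$, $g_i\in\R^{\td}$ and $\|g_i\|\le2\xi$. Two configurations are \emph{neighbors} if they differ in at most one pair. On the convex set $\mathcal D=\{\Delta\in\C^{\td}:\|\Delta\|_X\le10r\}$, define
\[
\Psi_\omega(\Delta)=\sum_iw_i(g_i-\mu_i(\Delta)),\qquad J_\omega(\Delta)=\sum_iw_iJ_i(\Delta).
\]
Also define
\[
B_0(\omega)=\max\Big\{\Big\|\sum_i(w_i-1)F_i\Big\|,\ \lambda_{\max}\Big(\sum_ig_ig_i^\top\Big)-1\Big\}.
\]
By \eqref{eq:s2} and Cauchy--Schwarz,
\begin{equation}\label{eq:J}
\|J_\omega(\Delta)-I\|\le B_0(\omega)+2C_0\|\Delta\|_X.
\end{equation}
If $B_0(\omega)\le10r$, the right side is at most $1/10$ on $\mathcal D$, so $\Psi_\omega$ has at most one zero there. If in addition this zero exists, call it $\Theta(\omega)$ and put
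\[
B(\omega)=\max\{B_0(\omega),\|\Theta(\omega)\|_X\}.
\]
In all other cases put $\Theta(\omega)=0$ and $B(\omega)=\infty$. We always have $\|\Theta\|\le\sqrt n$.

For $0\le j\le n$, let $\omega_j$ be the following random configuration. Its weights are those of Algorithm~\ref{alg:est}. It has $g_i=s_{iy_i}$ for $i\le j$, and $g_i=0$ for $i>j$. Its $n$ pairs are independent. Note that $\Theta(\omega_0)=0$, and that $\Psi_{\omega_n}$ is the weighted score used by the algorithm.

\subsection{Supporting lemmas}

\begin{lemma}[Stability]\label{lem:stab}
If $B(\omega)\le9r$ and $\omega'$ is a neighbor of $\omega$, then
\[
B(\omega')\le B(\omega)+C\xi^2\le B(\omega)+r,\qquad\|\Theta(\omega')-\Theta(\omega)\|\le C\xi.
\]
\end{lemma}

\begin{proof}
We have $B_0(\omega')\le B_0(\omega)+4\xi^2\le10r$. Let $\Theta=\Theta(\omega)$ and $t=\|\Psi_{\omega'}(\Theta)\|$. Only one summand has changed, so \eqref{eq:s1} gives $t\le C\xi$. The Euclidean ball of radius $2t$ about $\Theta$ lies in $\mathcal D$, because $\|\cdot\|_X\le\xi\|\cdot\|$. By \eqref{eq:J}, the map $\Delta\mapsto\Delta+\Psi_{\omega'}(\Delta)$ is a contraction of this ball into itself. Its fixed point is $\Theta(\omega')$, and both bounds follow.
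\end{proof}

The next lemma controls the combined effect of all single changes without losing a factor of the dimension.

\begin{lemma}[Total influence]\label{lem:infl}
Let $\omega$ be a value of $\omega_j$ with $B(\omega)\le9r$. Obtain $\omega^{(i)}$ by resampling the $i$th pair as $(w_i',g_i')$. Put $\Delta_i=\Theta(\omega^{(i)})-\Theta(\omega)$ and $\gamma_i=w_i'g_i'-w_ig_i$. For every unit $u\in\C^{\td}$,
\[
\sum_i\E'|u^\top\Delta_i|^2\le C,\qquad\sum_i\E'|u^\top(\Delta_i-\gamma_i)|^2\le C(B(\omega)+\xi^2)^2.
\]
\end{lemma}

\begin{proof}
For a family $v=(v_i)$ of random vectors, define the seminorm
\[
\cN(v)=\sup_{\|u\|=1}\Big(\sum_i\E'|u^\top v_i|^2\Big)^{1/2}.
\]
Write $\Theta=\Theta(\omega)$, $B=B(\omega)$ and $J=J_\omega(\Theta)$. Subtracting the two root equations gives
\begin{equation}\label{eq:diff}
J\Delta_i=\gamma_i-\beta_i-\varrho_i,
\end{equation}
where
\[
\beta_i=(w_i'-w_i)\mu_i(\Theta+\Delta_i),\qquad
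\varrho_i=\sum_lw_l\big[\mu_l(\Theta+\Delta_i)-\mu_l(\Theta)-J_l(\Theta)\Delta_i\big].
\]
Since $\sum_ig_ig_i^\top\preceq2I$ and $\sum_i\E'g_i'g_i'^\top\preceq I$, we have $\cN(\gamma)\le C$. By \eqref{eq:s1} and Lemma~\ref{lem:stab}, $\cN(\beta)\le C(B+\xi^2)$.

To bound $\varrho$ we use a Schur test. Put $t_{ilk}=|s_{lk}^\top\Delta_i|^2+|\Delta_i|_l^2$. Then
\[
\sum_{l,k}h_{lk}t_{ilk}=2\|\Delta_i\|^2\le C\xi^2,\qquad\sum_i\E't_{ilk}\le5\xi^2\cN(\Delta)^2.
\]
By \eqref{eq:s3}, Cauchy--Schwarz and the first of these bounds,
\[
|u^\top\varrho_i|^2\le C\xi^2\sum_{l,k}h_{lk}|u^\top s_{lk}|^2\,t_{ilk}.
\]
Apply $\E'$, sum over $i$ and use the second bound. Since $\sum_{l,k}h_{lk}|u^\top s_{lk}|^2=1$, this gives $\cN(\varrho)\le C\xi^2\cN(\Delta)$.

Now \eqref{eq:diff} and $\|J^{-1}\|\le2$ imply $\cN(\Delta)\le C+C\xi^2\cN(\Delta)$. The quantity $\cN(\Delta)$ is finite and $\xi$ is small, so $\cN(\Delta)\le C$. Finally,
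\[
\Delta_i-\gamma_i=(I-J)\Delta_i-\beta_i-\varrho_i,
\]
and $\|I-J\|\le CB$ by \eqref{eq:J}. This proves the second claim.
\end{proof}

\begin{lemma}[Cancellation]\label{lem:cancel}
For $1\le j\le n$,
\[
\|\E\Theta(\omega_j)-\E\Theta(\omega_{j-1})\|\le2\sqrt n\,\Prob(B(\omega_{j-1})>r).
\]
\end{lemma}

\begin{proof}
Let $\omega^\circ$ be $\omega_j$ with its $j$th pair replaced by $(0,0)$. It is a neighbor of both $\omega_j$ and $\omega_{j-1}$. The event $\mathcal A=\{B(\omega^\circ)\le2r\}$ is independent of $(w_j,y_j)$. By Lemma~\ref{lem:stab}, it contains $\{B(\omega_{j-1})\le r\}$.

Condition on a value of $\omega^\circ$ in $\mathcal A$, and write $\Theta^\circ=\Theta(\omega^\circ)$. For $|w|\le2$ and $\|v\|\le2\xi$, let $\Theta(w,v)$ be the root obtained by inserting $(w,v)$ as the $j$th pair. By Lemma~\ref{lem:stab}, it exists, is unique and lies in the interior of $\mathcal D$. The Jacobian there is invertible. By the holomorphic implicit function theorem, $w\mapsto\Theta(w,v)$ is holomorphic in the open disc and continuous on the closed disc. Differentiating
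\[
\Psi_{\omega^\circ}(\Theta(w,v))+w\big(v-\mu_j(\Theta(w,v))\big)=0
\]
at $w=0$ and using \eqref{eq:w}, we get
\[
\E_w\Theta(w,v)=\Theta^\circ+J_{\omega^\circ}(\Theta^\circ)^{-1}\big(v-\mu_j(\Theta^\circ)\big).
\]
This is affine in $v$, and $\E s_{jy_j}=0$. So $\Theta(\omega_j)$ and $\Theta(\omega_{j-1})$ have the same conditional mean on $\mathcal A$. Outside $\mathcal A$ they differ by at most $2\sqrt n$.
\end{proof}

\begin{lemma}[Localization]\label{lem:local}
For $0\le j\le n$, we have $\Prob(B(\omega_j)>\zeta)\le n^{-20}$ and $\|\E\Theta(\omega_j)\|\le2n^{-18}$.
\end{lemma}

\begin{proof}
Apply (P2) to $\sum_i(w_i-1)F_i$ and to $\sum_{i\le j}(g_ig_i^\top-F_i)$. In both cases one can take $a=v=4\xi^2$. For $C_1$ large, this gives
\begin{equation}\label{eq:B0}
\Prob(B_0(\omega_j)>\zeta)\le n^{-20}/2.
\end{equation}
The case $j=0$ follows, since $0$ is a zero of $\Psi_{\omega_0}$.

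Assume the lemma for all indices below $j$. Summing Lemma~\ref{lem:cancel} gives $\|\E\Theta(\omega_j)\|\le2n^{3/2-20}$, which is the second claim. Lemma~\ref{lem:stab} gives $\Prob(B(\omega_j)>2r)\le n^{-20}$. It remains to improve $2r$ to $\zeta$.

Let $\mathcal U$ consist of the vectors $\pm\phi_k(x_i)$ and $\pm\mathrm i\phi_k(x_i)$ with $k<c$ and $i\le n$. It has at most $4n^2$ members. For $u\in\mathcal U$, define on all configurations
\[
f_u=\min\big\{r,\ \max\{\re u^\top\Theta,\ B-4r\}\big\}.
\]

\emph{The mean of $f_u$.}
If $B\le2r$, then $B-4r\le-2r\le\re u^\top\Theta$, so $f_u\le\re u^\top\Theta$. In all cases $f_u\le\re u^\top\Theta+11r$. Since $\xi\ge n^{-1/2}$,
\[
\E f_u(\omega_j)\le2\xi n^{-18}+11rn^{-20}\le\xi.
\]

\emph{The bound $V^+\le C\xi^2$.}
Suppose first that $B(\omega)>9r$. Every neighbor then has $B>5r$, since otherwise Lemma~\ref{lem:stab} would give $B(\omega)\le6r$. So $f_u=r$ at $\omega$ and at all its neighbors, and $V^+=0$.

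Suppose next that $B(\omega)\le9r$. Then $B$ is finite at $\omega$ and at all its neighbors. On these configurations, the inner maximum in $f_u$ is the maximum of functions of the forms
\[
\re u^\top\Theta,\qquad \re v^\top\Theta-4r,\qquad\re\sum_i(w_i-1)a^\top F_ia'-4r,\qquad\sum_i(a''^\top g_i)^2-1-4r.
\]
Here $v$ is a unimodular multiple of some $\phi_k(x_l)$, the vectors $a,a'$ are complex unit vectors, and $a''$ is a real unit vector. Choose a function $\varphi$ that attains the maximum at $\omega$. Then
\[
(f_u(\omega)-f_u(\omega^{(i)}))_+\le(\varphi(\omega)-\varphi(\omega^{(i)}))_+.
\]
For the first two forms, Lemma~\ref{lem:infl} gives $V^+\le C\xi^2$. For the third, $V^+\le16\sum_i|a|_i^2|a'|_i^2\le16\xi^2$. For the fourth, $V^+\le\sum_i(a''^\top g_i)^4\le8\xi^2$. None of these constants depends on $C_1$ or $j$.

\emph{Closing the induction.}
By (P1), $\Prob(f_u(\omega_j)>\zeta/2)\le n^{-30}$ for $C_1$ large. If $f_u\le\zeta/2<r$ for every $u\in\mathcal U$, then $B$ is finite and $\|\Theta\|_X\le\zeta$. Together with \eqref{eq:B0}, this gives
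\[
\Prob(B(\omega_j)>\zeta)\le4n^{-28}+n^{-20}/2\le n^{-20}.\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

\textbf{Step 1: the algorithm finds the root.}
Write $\Theta=\Theta(\omega_n)$ and $\mathcal G=\{B(\omega_n)\le\zeta\}$. Let $\theta^w$ be the result of one run. By \eqref{eq:slack}, $\mathcal K-\theta_*\subseteq\mathcal D$, and on $\mathcal G$ we have $\theta_*+\Theta\in\mathcal K$. By \eqref{eq:s2}, $\|F_0-I\|\le1/10$. Thus on $\mathcal G$, for all $\Delta\in\mathcal D$,
\[
\|F_0^{-1/2}(F_0-J_{\omega_n}(\Delta))F_0^{-1/2}\|\le2/9.
\]
The projection is nonexpansive. So the iteration is a $2/9$-contraction of $\mathcal K$ in the norm $\|\cdot\|_{F_0}$, with fixed point $\theta_*+\Theta$. It follows that
\begin{equation}\label{eq:alg}
\|\theta^w-\theta_*-\Theta\|\le n^{-10}+2\sqrt n\,\mathbf 1_{\mathcal G^c}.
\end{equation}
With Lemma~\ref{lem:local}, this proves (a).

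\medskip\noindent\textbf{Step 2: linear expansion.}
Fix a real unit vector $u$, and let $Q=\re u^\top(\Theta-\sum_iw_ig_i)$. Then $|\E Q|\le2n^{-18}$. By Lemma~\ref{lem:infl}, the quantity $V$ in (P1) for $Q$ is at most $C\zeta^2$ on $\mathcal G$. It is at most $Cn^2$ everywhere. Hence
\[
\|Q\|_{L^4}\le C\zeta+Cn^{-4}\le C\zeta.
\]
Let $\bar w_i$ be the average of $\re w_i$ over the $T$ runs. The variables $(\bar w_i-1)u^\top g_i$ are independent and centered. Their second moments sum to at most $C/T$, and their fourth moments to at most $C\xi^2/T^2$. So their sum has $L^4$-norm at most $C/\sqrt T$. Averaging over the runs and using \eqref{eq:alg} proves (b).

\medskip\noindent\textbf{Step 3: second moment.}
We now return to the hypotheses of the theorem. Put $Y=u^\top(\hth-\theta_*)$ and $Z=u^\top g$. The variable $Z$ is a sum of independent centered terms bounded by $2\xi$, and $\E Z^2=1$. Therefore $\E e^{|Z|}\le C$ and $|\E Z^3|\le2\xi$. By (b),
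\begin{equation}\label{eq:mom}
\E(Y-Z)^2\le C\tau,\qquad\E Y^4\le C,\qquad|\E Y^3|\le C\sqrt\tau.
\end{equation}
Let $t=n^{-4}$. By \eqref{eq:tilt}, the conditions \eqref{eq:slack} hold when the true parameter is $\theta_*+tu$. The algorithm does not depend on the true parameter, so (a) applies at both $\theta_*$ and $\theta_*+tu$. The likelihood ratio between the two models is $W=e^{tZ}/\E e^{tZ}$, and $\|W-1-tZ\|_{L^2}\le Ct^2$. Consequently
\[
t+O(n^{-8})=\E[Y(W-1)]=t\,\E[YZ]+O(t^2).
\]
Thus $\E[YZ]=1+O(n^{-4})$, and
\[
\E Y^2=2\E[YZ]-1+\E(Y-Z)^2=1+O(n^{-4})+\E(Y-Z)^2.
\]
This proves (c).

\medskip\noindent\textbf{Step 4: excess risk.}
Let $\Delta=\hth-\theta_*$ and fix any $x$. The fourth derivative of $t\mapsto D_x(t\Delta)$ is the fourth cumulant of a random variable with values in $\{\phi_k^\top\Delta\}_k$. So for every $\Delta$,
\[
\Big|D_x(\Delta)-\frac12\sum_kh_k(s_k^\top\Delta)^2-\frac16\sum_kh_k(s_k^\top\Delta)^3\Big|\le C\sum_k(\phi_k^\top\Delta)^4.
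\]
By \eqref{eq:mom}, the right side has mean at most $C\lambda(x)^2$. Also $\|s_k\|^2\le4\lambda(x)$, so
\[
|\E(s_k^\top\Delta)^3|\le C\sqrt\tau\|s_k\|^3\le C\tau\|s_k\|^2+C\lambda(x)^2.
\]
By (c), $\E(s_k^\top\Delta)^2=(1+O(\tau))\|s_k\|^2$. Finally $\E_p\sum_kh_k\|s_k\|^2=F^{-1}\cdot H_p$. Integrating over $x\sim p$ proves (d).\qed

\section{Proofs for random designs}\label{app:random}

In Lemma~\ref{lem:random} and the proof of Theorem~\ref{thm:main}, constants may depend on $K$ and $\rho$. After a linear change of $x$, we may assume that $V_q=I$.

\begin{lemma}\label{lem:random}
Let $X$ consist of $m$ independent points from $q$. Let $\theta_0$ be the ERM on an independent labeled sample from $q$ of size $n_0$. Suppose that $L\ge\log(em/\delta)$ and $m\ge n_0\ge C(\td+L)L$. Fix $P\succeq0$, and put $E=H_q^{-1/2}(F_X/m)H_q^{-1/2}-I$. With probability at least $1-\delta$:
\begin{enumerate}
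\item[(i)] every point of either sample has $\|x\|^2\le C(d+L)$;
\item[(ii)] $\|E\|^2\le C(\td+L)/m$ and $|P\cdot E|\le C\,\Tr(P)\sqrt{\log(e/\delta)/m}$;
\item[(iii)] $\theta_0$ exists, and $\|\theta_0-\theta_*\|_X^2\le C(\td+L)L/n_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We allow each of the finitely many steps a fixed fraction of the failure probability $\delta$. Part (i) follows from (P3) and a union bound.

For $\Delta\in\R^{\td}$, put $M(x)=\max_k|\phi_k(x)^\top\Delta|$. Bounding the maximum of the squares by their sum gives
\begin{equation}\label{eq:M}
\|M^2\|_{\psi_1}\le K^2\|\Delta\|^2,\qquad\Delta^\top H(x,\theta_*)\Delta\le M^2,\qquad|s_y^\top\Delta|\le2M.
\end{equation}
Since $H_q\succeq I/\rho$, the matrix $Z=H_q^{-1/2}H(x,\theta_*)H_q^{-1/2}$ satisfies the hypothesis of (P3) with $\kappa=\rho K^2$. Diagonalizing $P$ gives $\|P\cdot Z\|_{\psi_1}\le\kappa\Tr P$. Applying (P3) in dimensions $\td$ and $1$ proves (ii).

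For (iii), fix $\Delta$ with $\|\Delta\|=t\le1$. The variable $\Delta^\top H(x,\theta_*)\Delta$ has mean at least $t^2/\rho$ and second moment at most $Ct^4$. By the Paley--Zygmund inequality, it exceeds $t^2/(2\rho)$ with probability bounded below. By \eqref{eq:M}, we may also require $M\le C$ while losing at most half of this probability. By \eqref{eq:tilt},
\[
D_x(\Delta)\ge\tfrac12e^{-2M}\Delta^\top H(x,\theta_*)\Delta.
\]
Hence $\Prob(D_x(\Delta)\ge at^2)\ge a$ for some $a=a(K,\rho)>0$. By Chernoff's bound, the average $\bar D(\Delta)$ over the pilot sample is at least $a^2t^2/2$, except with probability $e^{-an_0/8}$.

Take $t=C'\sqrt{(\td+L)/n_0}$, with $C'$ large. The assumption on $n_0$ ensures $m^{-1/2}\le t\le1$. The function $D_x$ is $2\|x\|$-Lipschitz, so under (i) the function $\bar D$ is $2\sqrt m$-Lipschitz. The sphere of radius $t$ has a net of mesh $a^2t^2/(8\sqrt m)$ and size at most $e^{C\td L}$. A union bound gives $\bar D\ge a^2t^2/4$ on the whole sphere.

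By \eqref{eq:M} and (P3), the average of $s_y$ over the pilot sample has length less than $a^2t/4$ when $C'$ is large. By \eqref{eq:kl}, the empirical loss is then larger everywhere on the sphere than at its center $\theta_*$. By convexity, a minimizer exists, and every minimizer satisfies $\|\theta_0-\theta_*\|\le t$.

Given $\theta_0$, each variable $\phi_k(x)^\top(\theta_0-\theta_*)$ with $x\in X$ and $k<c$ has $\psi_2$-norm at most $Kt$. There are at most $m^2$ of them. A union bound gives $\|\theta_0-\theta_*\|_X\le Ct\sqrt L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:random} with $n_0=\lceil\epsilon n/16\rceil$, $m=n-n_0\ge(1-\epsilon/8)n$ and $P=H_q^{-1/2}H_pH_q^{-1/2}$. Let $F$ be the information matrix of the last $m$ points. By \eqref{eq:n}, we have $\|\theta_0-\theta_*\|_X\le r$ and $\|E\|\le1/2$. Therefore $F\succeq mI/(2\rho)$ and $\xi^2\le C(d+L)/n$. So Theorem~\ref{thm:fixed} applies, and $\tau/\epsilon$ can be made as small as we wish by enlarging the constant in the theorem.

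From $(I+E)^{-1}=I-E+E^2(I+E)^{-1}$ and $\Tr P=\FIR$, we obtain
\[
|m\,F^{-1}\cdot H_p-\FIR|\le|P\cdot E|+2\|E\|^2\,\FIR\le(\epsilon/8)\,\FIR.
\]
The function $\lambda(x)$ is a sum of squares of linear forms in $x$. Sub-Gaussianity of $p$ and the triangle inequality in $L^2$ give
\[
(\E_p\lambda^2)^{1/2}\le C\,\E_p\lambda=C\,F^{-1}\cdot(I_{c-1}\otimes V_p)\le C\,F^{-1}\cdot H_p.
\]
Thus the relative error in Theorem~\ref{thm:fixed}(d) is at most $C(\tau+\FIR/n)\le\epsilon/8$. It follows that $2n\,\E R_p(\hth)/\FIR$ lies between $(1-\epsilon/8)^2$ and $(1+\epsilon/8)^2/(1-\epsilon/8)$. Both numbers are within $\epsilon$ of one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erm}]
Let $h(t)=1/(1+e^{-t})$, $h_1=h'(1)>0$ and $h_2=h''(1)\ne0$. The true logit always equals one. So $H_q=h_1I$ and $H_p=h_1\mathrm{diag}(1,1/d,\dots,1/d)$, which gives the claims about $\rho$, $\sigma$ and $\FIR$. Both whitened vectors equal $(1,\varepsilon)$, so $K$ is absolute.

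The noises $\eta_i=\mathbf 1\{y_i=1\}-h(1)$ are independent of the points and have variance $h_1$. Put
\[
\widehat V=\frac1n\sum_ix_ix_i^\top,\qquad Z=(h_1\widehat V)^{-1}\frac1n\sum_i\eta_ix_i.
\]
By (P3), $\|\widehat V-I\|=O_P(\sqrt{d/n})$. Given the points, $Z$ is centered with covariance $(nh_1\widehat V)^{-1}$. Also $nh_1^2Z^\top\widehat VZ$ is the quadratic form of a rank-$d$ projection in $\eta$, so it has mean $h_1d$ and variance $O(d)$. Chebyshev's and Hoeffding's inequalities give
\[
Z^\top\widehat VZ=(1+o_P(1))\frac{d}{nh_1},\qquad\max_i|x_i^\top Z|=O_P\big(\sqrt{d\log n/n}\big).
\]
The gradient of the average loss at $\theta_*+Z$ is $\frac1n\sum_ix_i\,O((x_i^\top Z)^2)$. Its norm is therefore $O_P(d\sqrt{\log n}/n)=o_P(d^{-1/2})$. On the ball of radius $d^{-1/2}$ about $\theta_*+Z$, all logits are bounded. So, with probability tending to one, the loss is strongly convex there with a constant modulus. Hence $\Delta=\theta_n-\theta_*$ satisfies
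\[
\|\Delta-Z\|=O_P(d\sqrt{\log n}/n)=o_P\big(\sqrt{d/n}\big).
\]
Write $v_i=x_i^\top\Delta$, and use bars for sample averages. Then $\max_i|v_i|=o_P(1)$ and $\overline{v^2}=(1+o_P(1))d/(nh_1)$. Moreover $e_1^\top(\widehat V-I)Z=O_P(\sqrt d/n)$, so
\[
\bar v=e_1^\top\widehat V\Delta=\Delta_1+o_P(d/n).
\]
The first coordinate of the score equation reads
\[
\bar\eta=h_1\bar v+(h_2/2+o_P(1))\,\overline{v^2}.
\]
Since $\bar\eta=O_P(n^{-1/2})=o_P(d/n)$, we get $\Delta_1=-(1+o_P(1))h_2d/(2h_1^2n)$. The loss is convex in the logit and $\E_px=e_1$. Jensen's inequality now gives
\[
R_p(\theta_n)\ge D_{e_1}(\Delta)=(h_1/2+o_P(1))\Delta_1^2.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:active}}\label{app:active}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
Let $s=M-\td$. After a congruence, with the matching change in $P$, we may assume that $B_0+s^{-1}\sum_{l\ge1}B_l=I$. Put $G_l=B_l/s$ and $G=\sum_{l\ge1}G_l\preceq I$. The matrix on the right side of the lemma is $I-G/(s+1)$, and the one on the left is $I-G_i$.

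Let $\pi_l=(1-\Tr G_l)_+$. Then $\sum_l\pi_l\ge M-\Tr G\ge1$. If $\pi_l>0$, every eigenvalue of $G_l$ is at most $1-\pi_l$. So $I-G_l\succ0$ and
\[
\pi_l\big((I-G_l)^{-1}-I\big)\preceq G_l.
\]
Choose $i$ at random with probability proportional to $\pi_i$. Then
\[
\E(I-G_i)^{-1}\preceq I+\frac{G}{M-\Tr G}.
\]
Every eigenvalue $t$ of $G$ satisfies $\Tr G\le t+\td-1$, and hence $M-\Tr G\ge s+1-t$. Comparing eigenvalues gives
\[
I+\frac{G}{M-\Tr G}\preceq I+G\big((s+1)I-G\big)^{-1}=\Big(I-\frac{G}{s+1}\Big)^{-1}.
\]
Take the inner product with $P$. Some $i$ does at least as well as the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $k=b-\td+1\ge1$. Call $a\in\{0,\dots,N\}^m$ \emph{admissible at level $N$} if
\[
\sum_ia_i\le Nk+\td-1.
\]
Start with $N=\lceil2m/\gamma\rceil$ and $a_i=\lceil Nz_i/(1+\gamma)\rceil$. This vector is admissible, since $\sum_ia_i\le Nk/(1+\gamma)+m\le Nk$. It satisfies $f(a/N)\le(1+\gamma)f(z)$.

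If the support of $a$ has at most $b$ elements, extend it to a set $S$ of size $b$ and stop. Then $f(\mathbf 1_S)\le f(a/N)$. Otherwise we construct $a'$, admissible at level $N-1$, with $f(a'/(N-1))\le f(a/N)$.

Let $S_1=\{i:a_i=N\}$, $j=k-|S_1|$ and $M=\sum_{i\notin S_1}a_i$. Admissibility gives $M\le Nj+\td-1$. So the support has size at most
\[
|S_1|+M\le b+(N-1)j.
\]
Since the support has more than $b$ elements, $N\ge2$ and $j\ge1$. Put $M'=(N-1)j+\td-1\ge\td$. Set $a_i'=N-1$ for $i\in S_1$.

If $M\le M'$, set $a_i'=a_i$ outside $S_1$. No weight decreases, so $f$ does not increase.

If $M>M'$, let $B_0=A_0+\sum_{i\in S_1}A_i$. Let $B_1,\dots,B_M$ list $a_i$ copies of $jA_i$ for each $i\notin S_1$. Since $j/(M-\td+1)\ge1/N$,
\[
f\Big(B_0+\frac1{M-\td+1}\sum_{l=1}^MB_l\Big)\le f(a/N).
\]
Apply Lemma~\ref{lem:delete} repeatedly until $M'$ copies remain. Each surviving copy of item $i$ then contributes $jA_i/(M'-\td+1)=A_i/(N-1)$. Let $a_i'$ count these copies. Then $f(a'/(N-1))\le f(a/N)$.

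In both cases $a_i'\le N-1$ for all $i$, and
\[
\sum_ia_i'\le(N-1)|S_1|+M'=(N-1)k+\td-1.
\]
So $a'$ is admissible. The process stops at level $1$ at the latest. It makes $O(mb/\gamma)$ deletions in total, and each is found by evaluating $f$ at most $m$ times. Finally, there are finitely many sets $S$, so letting $\gamma\to0$ proves the first claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
For $z$ feasible in \eqref{eq:relax}, apply Theorem~\ref{thm:round} to $z(b-\td+1)/b$. This gives the upper bound.

For tightness, take $c=2$, $\theta_0=0$ and $A_0=0$. Let the pool consist of $M\ge b$ points equal to $e_1$, and one point at each of $e_2,\dots,e_d$. If $t_j$ is the total weight on $e_j$, the objective is
\[
\frac1{M+d-1}\Big(\frac M{t_1}+\sum_{j\ge2}\frac1{t_j}\Big).
\]
An integral solution of finite value has $t_j=1$ for $j\ge2$. Its value tends to $1/(b-d+1)$ as $M\to\infty$. The fractional solution with $t_j=M^{-1/2}$ for $j\ge2$ has value tending to $1/b$.
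\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:active}]
By \eqref{eq:tilt}, $A_i$ and $P$ are within a factor $e^{2\alpha}$ of $H(x_i,\theta_*)$ and $H_p$ in the Loewner order. Also $e^{4\alpha}\le2$. For $x\in U$ we have $H_p^{-1}\cdot H(x,\theta_*)\le\Lambda$, and averaging over $U$ gives $\td\le\Lambda$. The first budget condition therefore ensures $\td\le\gamma b$ and $\nu_0\le\gamma b$.

\medskip\noindent\textbf{Step 1: the uniform sample.}
Each matrix $P^{-1/2}A_iP^{-1/2}$ has norm at most $2\Lambda$. In one trial, their sum over $S'$ has mean $(\gamma b/2)I$ and variance parameter at most $\Lambda\gamma b$. By (P2), the matrix condition in step 3 of the algorithm fails with probability at most $2\td e^{-\gamma b/(C\Lambda)}\le1/4$. By Markov's inequality, the size condition fails with probability at most $1/2$. So each trial succeeds with probability at least $1/4$. On success, $|S\cup S'|\le b$ and $F_X\succeq(\gamma b/8)H_p$. Hence $\sigma\le160/\epsilon$.

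\medskip\noindent\textbf{Step 2: the objective.}
Let $X_*$ attain $\OPT$, so that $(F_{X_0}+F_{X_*})^{-1}\cdot H_p=\OPT/n$. Define
\[
z_i=\frac{\mathbf 1\{x_i\in X_*\}+\nu_0/m}{1+\nu_0/b}.
\]
Since $m\ge b$, this vector is feasible for \eqref{eq:relax}. Moreover
\[
\sum_iz_iH(x_i,\theta_*)=\frac{F_{X_*}+\nu_0H_p}{1+\nu_0/b}\succeq\frac{F_{X_*}+F_{X_0}}{1+\gamma}.
\]
Thus $f_\diamond\le(1+\gamma)e^{4\alpha}\OPT/n$. We also have $b'-\td+1\ge(1-2\gamma)b$. By Theorem~\ref{thm:round},
\[
F_X^{-1}\cdot H_p\le e^{4\alpha}f(\mathbf 1_S)\le e^{8\alpha}\,\frac{(1+\gamma)^3}{1-2\gamma}\,\frac{\OPT}n\le(1+\epsilon/2)\,e^{8\alpha}\,\frac{\OPT}n.
\]

\medskip\noindent\textbf{Step 3: the risk.}
Condition on $\theta_0$ and $X$. The new labels remain independent, with their model distributions. With $F=F_X$,
\[
\xi^2\le\max_{x\in U}\lambda(x)\le\frac{\sigma\Lambda}b,\qquad
\E_p\lambda^2\le\frac{\sigma\Lambda}b\,\E_p\lambda\le\frac{\sigma\Lambda\rho}b\,F^{-1}\cdot H_p.
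\]
By the second budget condition, Theorem~\ref{thm:fixed} applies and gives
\[
\E R_p(\hth)\le(1+\epsilon/3)\,\tfrac12F_X^{-1}\cdot H_p.
\]
Combining this with Step 2 and $(1+\epsilon/3)(1+\epsilon/2)\le1+\epsilon$ completes the proof.
\end{proof}

\end{document}
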